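# On the Limits of Robustness of the Two-point Derivative-free Method for Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-free policy optimization for the linear quadratic regulator (LQR) is known to return an $\epsilon$-optimal gain, at one prescribed iteration and with probability $3/4$, under perturbations of size $O(\sqrt\epsilon)$. We determine how long the two-point method can hold this accuracy. We treat every stabilizable and detectable problem with at least two states and a bounded isotropic initial state. The stepsize $\eta$ is constant and small, the perturbation size $\delta\le\sqrt\epsilon$ is small, and the smoothing radius is at most $\sqrt\delta$. Started near the optimum, under any constant perturbation of norm $\delta$, the method loses $\epsilon$-optimality after $(\Theta(\sqrt\epsilon/\delta))^{\alpha}$ iterations on average. The lower bound also holds for adversarial perturbations. Here $\alpha=\Theta(1/\eta)$ is the critical moment exponent of an explicit product of random matrices, and the implied constants are independent of $\eta$, of $\delta$, and of $\epsilon$ in any bounded range. In this regime, the perturbation that can be tolerated over $T$ iterations is $\Theta(\sqrt\epsilon\,T^{-1/\alpha})$. If either the direction or the initial state is no longer sampled, the exit time becomes at least exponential in $\sqrt\epsilon/(\eta\delta)$ once $\delta/\sqrt\epsilon$ is small.

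## I. INTRODUCTION

Policy optimization searches directly over feedback gains, and the linear quadratic regulator (LQR) is the standard problem on which its guarantees are tested. The LQR cost is nonconvex but gradient dominated, so gradient descent finds the optimal gain [2]. When the plant is unknown, the gradient can be estimated from costs alone. The two-point method draws an initial state and a direction, and compares two rollouts whose gains differ along that direction. Malik et al. [3] proved that it finds an $\epsilon$-optimal gain with constant probability from $\widetilde O(1/\epsilon)$ evaluations. Linear convergence of a minibatch version was shown in [4]. More recently, Li and Xie [5] obtained a polylogarithmic dependence on the confidence level with decreasing stepsizes, and biased estimators were analyzed in [6].

A learning rule that is left running must also withstand persistent errors. For policy iteration [7] and gradient flows [8], [9], this is expressed by local or small-disturbance input-to-state stability (ISS): under a small perturbation, the trajectory reaches a small neighborhood of the optimum and stays there. Outside LQR, zeroth-order methods have been examined through ISS [10] and mean-square stability [11]. Li, Kounatidis, Jiang and Malikopoulos [1] brought the question to derivative-free LQR. They added a perturbation of norm at most $\delta$ to the gradient estimate, and showed that $\delta=O(\sqrt\epsilon)$ suffices for $\epsilon$-optimality at a prescribed iteration with probability $3/4$. They also suggested that this probability might be improved. Their theorem leaves open whether the iterates stay near the optimum, and for how long.

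This paper answers these questions for the two-point method. We assume a sufficiently small constant stepsize $\eta$, a sufficiently small $\delta$, and a smoothing radius $r\le\sqrt\delta$. There are three contributions.

a) For every problem with $n\ge2$ states that satisfies the assumptions of [1], we identify an exponent $\alpha=\Theta(1/\eta)$ that governs the time $\tau_\epsilon$ at which $\epsilon$-optimality is lost. From a start near the optimum, under any constant perturbation of norm $\delta\le\sqrt\epsilon$,
$$
(c\sqrt\epsilon/\delta)^{\alpha}\le \mathbb E[\tau_\epsilon]\le (C\sqrt\epsilon/\delta)^{\alpha}.
$$
The lower bound holds for all perturbations of that size. The result covers sublevel sets of any prescribed height, so the almost sure analogue of small-disturbance ISS fails (Theorem 1).

b) From any stabilizing start, we replace the guarantee at one iteration by a guarantee over $T$ iterations. For $n\ge2$ and $r^2\le\sqrt\epsilon$, the admissible perturbation is of order exactly $\sqrt\epsilon\,T^{-1/\alpha}$. Sufficiently far below this threshold, the failure probability is $e^{-\Theta(1/\eta)}$ (Theorem 2 and Corollary 1).

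c) The power law needs both sources of randomness. With expected costs, with a full basis of directions, or with $n=1$, the exit time from near the optimum is at least exponential in $\sqrt\epsilon/(\eta\delta)$ for $\delta\le c\sqrt\epsilon$ (Theorem 3).

Power laws in random affine recursions go back to Kesten [12], and have been used to explain heavy tails in stochastic gradient descent [13], [14], [15]. Sharp exit-time asymptotics are known for nonnegative matrices [16]. The closest probabilistic result is due to Rhee, Ryu and Seo [17]. For signed affine recursions, assuming that a finite critical exponent exists, they determine the mean exit time up to a subpolynomial factor, and up to a constant in dimension one when the exponent is at least two. Our recursion is signed, multivariate and nonlinear. We prove that its exponent is finite at arbitrarily small stepsizes although all data are bounded, and our bounds have no subpolynomial loss and are uniform in the stepsize. We borrow two ideas. One is the construction of an invariant norm from an eigenmeasure [18]; see also [19]. The other is the use of moment eigenfunctions to build sub- and supermartingales [20], which was applied to stochastic gradient descent in [21].

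Section II states the problem. Section III contains the results and their proofs. Section IV shows the mechanism on a two-state plant, and Section V concludes.

**Notation:** We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\|\cdot\|$ for the operator norm. We identify $\mathbb R^{m\times n}$ with $\mathbb R^d$, where $d=mn$, and denote its unit sphere by $\mathcal S$. Finally, $t_+=\max\{t,0\}$.

## II. PROBLEM FORMULATION

This section recalls the setting of [1] and defines the exit time.

### A. LQR Formulation

Consider the system $x_{t+1}=Ax_t+Bu_t$ with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $x_0\sim\mathcal D$, and the cost $\sum_{t\ge0}(x_t^\top Qx_t+u_t^\top Ru_t)$. Two assumptions are in force in every statement below.

**Assumption 1.** $Q\succeq0$ and $R\succ0$. The pair $(A,B)$ is stabilizable and the pair $(A,Q^{1/2})$ is detectable.

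**Assumption 2.** The support $\mathcal X$ of $\mathcal D$ is compact, and $\mathbb E[x_0x_0^\top]=I_n$.

Let $\mathcal K_{st}$ be the set of gains $K$ for which $A-BK$ is Schur stable. For such a gain, the policy $u_t=-Kx_t$ has cost $\mathcal J(K;x)=x^\top P_Kx$ from the state $x$, where
$$
P_K=Q+K^\top RK+(A-BK)^\top P_K(A-BK).
$$
Its expected cost is $\mathcal J(K)={\rm Tr}(P_K)$. Let $K^*$ be the optimal gain, and set
$$
Z=K-K^*,\qquad A_*=A-BK^*,\qquad W=R+B^\top P_{K^*}B .
$$
Define the gaps $f_x(K)=\mathcal J(K;x)-\mathcal J(K^*;x)$ and $f(K)=\mathcal J(K)-\mathcal J(K^*)$, and the sublevel sets $\mathcal G_h=\{K\in\mathcal K_{st}: f(K)\le h\}$. Completing the square in the Riccati equation gives the standard identity
$$
f_x(K)=\sum_{t\ge0}\big|W^{1/2}Z(A-BK)^tx\big|^2. \tag{1}
$$
Thus $K^*$ minimizes every sampled cost. The Hessian of $f_x$ at $K^*$ is the linear map
$$
H_xv=2Wv\Sigma_x,\qquad \Sigma_x=\sum_{t\ge0}A_*^txx^\top (A_*^\top)^t .
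$$
Write $\Sigma$ and $H$ for the averages of $\Sigma_x$ and $H_x$ over $x\sim\mathcal D$. Then $\Sigma\succeq I_n$, and $H$ is positive definite.

### B. Perturbed Derivative-free Methods

At iteration $s$, the two-point method of [1] draws $\xi_s\sim\mathcal D$ and $D_s\sim{\rm Unif}(\mathcal S)$, independently of each other and of the past $\mathcal F_s$. It then sets
$$
\begin{aligned}
G_s&=\frac d{2r}\big[\mathcal J(K_s+rD_s;\xi_s)-\mathcal J(K_s-rD_s;\xi_s)\big]D_s,\\
K_{s+1}&=K_s-\eta G_s+\eta E_s .
\end{aligned} \tag{2}
$$
The perturbation is *$\delta$-bounded* if $|E_s|\le\delta$ for all $s$. It may depend on the past and on $(\xi_s,D_s)$. It is *constant of norm $\delta$* if $E_s=E$ for a fixed matrix $E$ with $|E|=\delta$. Let $Z_s=K_s-K^*$ and $\Delta_s=f(K_s)$, and define the exit time
$$
\tau_\epsilon=\min\{s\ge0:\Delta_s>\epsilon\}.
$$

Fix an arbitrary level $\ell>0$, and stop the method at $\tau_\ell$. In [1], $\ell=10\Delta_0$. The letters $c,C$, with or without indices, denote positive constants that depend only on $(A,B,Q,R,\mathcal D,\ell)$, and the same holds for the constants in $O(\cdot)$ and $\Theta(\cdot)$. Unindexed constants may change from line to line. We always assume that
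$$
0<\eta\le c_0,\qquad 0<r^2\le\delta\le c_0, \tag{3}
$$
where $c_0$ is sufficiently small. It will be reduced finitely many times.

**Remark 1.** For small $\epsilon$, the range (3) contains the scalings $\eta\asymp\epsilon$ and $r\asymp\delta\asymp\sqrt\epsilon$ of [1, Table I]. For $\delta$-bounded perturbations, the condition $r^2\le\delta$ can be met by enlarging $\delta$. For constant perturbations it is a real restriction.

Two idealizations of (2) will be used. They are the vector fields and the random linear maps
$$
F_{x,D}(K)=-d\langle\nabla f_x(K),D\rangle D,\qquad M_sv=v-\eta d\langle H_{\xi_s}v,D_s\rangle D_s .
$$
We write $(\xi,D,M)$ for a generic copy of $(\xi_s,D_s,M_s)$. By (3), $\|M-I\|\le C\eta\le1/2$. For $q\ge0$, define
$$
\kappa(q)=\lim_{t\to\infty}\big(\mathbb E\|M_t\cdots M_1\|^q\big)^{1/t}.
$$
The limit exists by submultiplicativity. Moreover $\kappa(0)=1$, and $\log\kappa$ is finite and convex by Hölder's inequality.

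## III. MAIN RESULTS

We first construct the exponent and show that the method has no trapping region. We then bound the exit time, and finally compare (2) with its variants.

### A. Supporting Lemmas

**Lemma 1.**

i) Each $\mathcal G_h$ is compact, $K^*$ is the only critical point of $f$, and $f(K)\ge\lambda_{\min}(R)|Z|^2$. For $K\in\mathcal G_{2\ell}$ and $x\in\mathcal X$,
$$
f_x(K)\le C|Z|^2,\qquad |\nabla f(K)|\ge c|Z|,\qquad |\nabla f_x(K)-H_xZ|\le C|Z|^2 .
$$

ii) If $K_s\in\mathcal G_\ell$ and $|E_s|\le\delta$, then $K_s\pm rD_s$ and $K_{s+1}$ lie in $\mathcal G_{2\ell}$. Moreover, $|G_s|\le C(|Z_s|+r^2)$ and
$$
Z_{s+1}=Z_s+\eta F_{\xi_s,D_s}(K_s)+O(\eta\delta)=M_sZ_s+O\big(\eta(|Z_s|^2+\delta)\big). \tag{4}
$$

*Proof:* The term $t=0$ of (1) gives the lower bound on $f$, so $\mathcal G_h$ is bounded. Let $K$ be a limit of gains in $\mathcal G_h$. Along a subsequence, their cost matrices converge to some $P\succeq0$ that solves the Lyapunov equation of $K$. If $(A-BK)v=\lambda v$ with $|\lambda|\ge1$, this equation forces $Qv=0$ and $Kv=0$. Then $Av=\lambda v$, and detectability gives $v=0$. Hence $K\in\mathcal K_{st}$, and $\mathcal G_h$ is compact.

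By the gradient formula in [2], a critical point satisfies $(R+B^\top P_KB)K=B^\top P_KA$. Then $P_K$ is the stabilizing solution of the Riccati equation, so $K=K^*$. The three displayed bounds follow from Taylor's theorem near $K^*$, and from compactness elsewhere.

The set $\mathcal G_{2\ell}$ contains a neighborhood of $\mathcal G_\ell$ of fixed radius, and the derivatives of $f_x$ up to order three are bounded on it. Therefore $G_s=-F_{\xi_s,D_s}(K_s)+O(r^2)$, and part ii) follows from i) and (3). $\square$

We will twice use an elementary fact. Let $Y\ge-1$ satisfy $|Y|\le C'\eta$ and $\mathbb EY\le-c'\eta$, and put $q=c'/(2C'^2\eta)$. Since $|qY|\le1/2$,
$$
\mathbb E(1+Y)^q\le\mathbb Ee^{qY}\le1+q\,\mathbb EY+q^2C'^2\eta^2\le1-\frac{c'^2}{4C'^2}. \tag{5}
$$

**Lemma 2.** Let $n\ge2$. The equation $\kappa(\alpha)=1$ has a unique positive solution $\alpha=\alpha(\eta)$, and $c/\eta\le\alpha\le C/\eta$. There is a norm $N$, depending on $\eta$, such that for all $v\in\mathbb R^d$,
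$$
\mathbb E\,N(Mv)^\alpha=N(v)^\alpha,\qquad c|v|\le N(v)\le|v|. \tag{6}
$$

*Proof:* *Step 1: a norm for each $q\ge1$.* For a probability measure $\mu$ on $\mathcal S$, define the measure $\mathcal P\mu$ by
$$
\int\varphi\,d(\mathcal P\mu)=\int\mathbb E\Big[|M^\top w|^q\,\varphi\Big(\frac{M^\top w}{|M^\top w|}\Big)\Big]\mu(dw).
$$
The map $\mu\mapsto\mathcal P\mu/(\mathcal P\mu)(\mathcal S)$ is weakly continuous. By the Schauder–Tychonoff theorem, $\mathcal P\mu=\lambda\mu$ for some $\mu$ and some $\lambda>0$. The nonzero seminorm
$$
N_q(v)=\Big(\int|\langle w,v\rangle|^q\mu(dw)\Big)^{1/q}
$$
then satisfies $\mathbb EN_q(Mv)^q=\lambda N_q(v)^q$.

Suppose that $N_q(v)=0$ for some $v\ne0$. Then $N_q(Mv)=0$ almost surely, and so $|\langle H_\xi v,D\rangle|N_q(D)=0$ almost surely. Since $Hv\ne0$, we have $H_\xi v\ne0$ with positive probability. Thus $N_q$ vanishes almost everywhere on $\mathcal S$, which is impossible. Hence $N_q$ is a norm. Iterating its identity and summing over a basis gives $\lambda=\kappa(q)$.

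*Step 2: a lower bound on $\kappa$.* Let $v\in\mathcal S$, and let $N_q(v)p$ be a subgradient of $N_q$ at $v$. Homogeneity gives $\langle p,v\rangle=1$, so $|p|\ge1$. Convexity gives
$$
N_q(Mv)\ge N_q(v)\big(1-\eta d\langle p,D\rangle\langle H_\xi v,D\rangle\big).
$$
Since $(1+t)^q\ge qt$ for $t\ge0$, we obtain
$$
\kappa(q)\ge q\eta d\,|p|\,\Psi(v,p/|p|),\qquad \Psi(v,w):=\mathbb E\big(-\langle w,D\rangle\langle H_\xi v,D\rangle\big)_+ . \tag{7}
$$
The function $\Psi$ is continuous on $\mathcal S\times\mathcal S$ and does not depend on $\eta$. If $\Psi(v,w)=0$, then $H_xv$ is a nonnegative multiple of $w$ for every $x\in\mathcal X$. In particular, $w=Hv/|Hv|$.

Fix a nonzero $x\in\mathcal X$. If every $v\in\mathcal S$ admitted such a $w$, then every $v$ would be an eigenvector of $H^{-1}H_x$. This would give $\Sigma_x=\lambda'\Sigma$ for a scalar $\lambda'$. Applying $X\mapsto X-A_*XA_*^\top$ would give $xx^\top=\lambda' I_n$, which is impossible for $n\ge2$. So $\min_w\Psi(v_0,w)>0$ for some $v_0\in\mathcal S$. By (7), $\kappa(q)\ge cq\eta$ for all $q\ge1$.

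*Step 3: the exponent.* For $v\in\mathcal S$, write $|Mv|^2=1+Y$. Then $|Y|\le C\eta$ and
$$
\mathbb EY=-2\eta\langle v,Hv\rangle+O(\eta^2)\le-c\eta .
$$
By (5), $\kappa(c/\eta)<1$ for a suitable $c$. By Step 2, $\kappa(C/\eta)>1$ for a suitable $C$. Convexity of $\log\kappa$ now gives a unique positive root, which lies between these two values. We reduce $c_0$ so that $\alpha\ge2$, and take $N=N_\alpha$.

*Step 4: uniform equivalence.* If $\Psi(v,w)=0$, then $\langle v,w\rangle\ge2c_1$, where $2c_1=\lambda_{\min}(H)/\lambda_{\max}(H)$. Therefore $\Psi\ge c$ on the compact set $\{\langle v,w\rangle\le c_1\}$. Apply (7) with $q=\alpha$, and note that $\langle v,p/|p|\rangle=1/|p|$. Either $|p|\le1/c_1$, or $1\ge c\alpha\eta|p|$. In both cases $|p|\le C$. Hence $\log N$ is $C$-Lipschitz along great circles of $\mathcal S$. Rescaling $N$ so that $\max_{\mathcal S}N=1$ proves (6). $\square$

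The next lemma measures how far the two neighboring moments are from one.

**Lemma 3.** Let $n\ge2$, $v\ne0$ and $\omega=N(Mv)/N(v)$. Then $|\omega-1|\le C\eta$, $c\le\omega^\alpha\le C$, and
$$
\mathbb E\,\omega^{\alpha-1}\le1-c\eta,\qquad \mathbb E\,\omega^{\alpha+1}\ge1+c\eta .
$$

*Proof:* The first two bounds follow from Lemma 2. Take $|v|=1$, condition on $\xi$, and put $g=H_\xi v$ and $z=v-\eta dg/2$. Then
$$
Mv=z+\tfrac{\eta d}2\big(g-2\langle g,D\rangle D\big).
$$
The last bracket is a reflection of $g$. As $D$ varies, $Mv$ therefore covers the sphere with center $z$ and radius $\eta d|g|/2$. This sphere contains the points $(1\pm t)z$, where $t=\eta d|g|/(2|z|)<1$. Their $N$-norms differ by $2tN(z)\ge c\eta|g|$. So $|\omega-1|\ge c\eta|g|$ for some $D$.

As a function of $D$, $\omega$ is $C\eta|g|$-Lipschitz. Half of this lower bound thus holds on a spherical cap of fixed radius. Averaging over $D$ and $\xi$ gives
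$$
\mathbb E(\omega-1)^2\ge c\eta^2\,\mathbb E|H_\xi v|^2\ge c\eta^2 .
$$

Let $U=\omega^\alpha$. Then $\mathbb EU=1$ and $|U-1|\ge c\alpha|\omega-1|$, so $\mathbb E(U-1)^2\ge c$. On $[c,C]$, the function $t\mapsto t^{1-1/\alpha}$ has second derivative at most $-c\eta$. Expanding it at $1$ gives $\mathbb E\,\omega^{\alpha-1}\le1-c\eta$. The last bound follows from $\omega^{\alpha+1}+\omega^{\alpha-1}\ge2\omega^\alpha$. $\square$

We now correct $N^\alpha$ so that it absorbs the perturbation and the nonlinearity without changing the exponent. Let $y_s=N(Z_s)$. By (4) and (6), $|y_{s+1}-y_s|\le C\eta(y_s+\delta)$ for $s<\tau_\ell$. In particular,
$$
y_{s+1}\le2\max\{y_s,\delta\}. \tag{8}
$$
For $y>0$ and a parameter $L\ge1$, define
$$
V_\pm(y)=y^\alpha\exp\big(\pm L\alpha(y-\delta/y)\big).
$$

**Lemma 4.** Let $n\ge2$. There are constants $L,a\ge1$ with the following properties. For $a\delta\le y\le2/a$,
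$$
(y/e)^\alpha\le V_\pm(y)\le(ey)^\alpha. \tag{9}
$$
For every $\delta$-bounded perturbation, on the event $\{a\delta\le y_s\le1/a\}$,
$$
\begin{aligned}
\mathbb E[V_-(y_{s+1})\mid\mathcal F_s]&\le V_-(y_s),\\
\mathbb E[V_+(y_{s+1})\mid\mathcal F_s]&\ge V_+(y_s)+(\delta/e)^\alpha .
\end{aligned} \tag{10}
$$

*Proof:* We take $a\ge3L^2$, and also so large that $N(Z)\le2/a$ implies $K\in\mathcal G_\ell$. Then $L|y-\delta/y|\le3L/a\le1$ on the interval in (9), which proves (9).

Write $y=y_s$ and $y'=y_{s+1}$, and let $\theta=y+\delta/y$. Then $\theta\le2/a\le L^{-2}$. Let $\omega=N(M_sZ_s)/y$. By (4), $y'/y=\omega+O(\eta\theta)$. Define
$$
\Gamma=\alpha\big[y(\omega-1)+(\delta/y)(1-\omega^{-1})\big].
$$
Lemma 3 gives $|\Gamma|\le C\theta$ and $\mathbb E[\omega^\alpha\Gamma\mid\mathcal F_s]\ge c_2\theta$. Since $\alpha\eta\le C$,
$$
\frac{V_\pm(y')}{V_\pm(y)}=\omega^\alpha\exp\big(\pm L\Gamma+O(\theta+L\theta^2)\big)=\omega^\alpha(1\pm L\Gamma)+O(\theta+L^2\theta^2),
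$$
with implied constants independent of $L$ and $a$. The last error is at most $C_2\theta$, because $L^2\theta\le1$.

Choose $L$ with $c_2L\ge C_2+1$. The conditional mean of the ratio is then at most $1-\theta$ for $V_-$, and at least $1+\theta$ for $V_+$. Finally, $\theta V_+(y)\ge(\delta/y)(y/e)^\alpha\ge(\delta/e)^\alpha$. $\square$

Lemma 4 is local. To reach an arbitrary level $\ell$, we must exclude a barrier farther from the optimum. We use the following theorem of Bony [22, Theorem 2.1].

*Let $\mathcal R$ be a closed subset of an open set in $\mathbb R^d$. Call $K'-K$ an exterior normal at $K\in\mathcal R$ if $K'\notin\mathcal R$ and $K$ is a point of $\mathcal R$ nearest to $K'$. If a locally Lipschitz vector field is orthogonal to every exterior normal at every point of $\mathcal R$, then each of its integral curves that meets $\mathcal R$ lies in $\mathcal R$.*

**Lemma 5.** Let $n\ge2$ and $\bar K\in\mathcal G_\ell\setminus\{K^*\}$. There is a piecewise constant control $(x(t),D(t))\in\mathcal X\times\mathcal S$, with finitely many pieces, for which the solution of $\dot K=F_{x(t),D(t)}(K)$ with $K(0)=\bar K$ reaches $\mathcal K_{st}\setminus\mathcal G_\ell$.

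*Proof:* Suppose not. The closure $\mathcal R$ of the reachable set is then a compact subset of $\mathcal G_\ell$, and it is forward invariant under every $F_{x,D}$. Let $h=\max_{\mathcal R}f>0$ and $\mathcal L=\{f=h\}$. The function $f$ has compact sublevel sets, and its only critical point is a nondegenerate minimum. By the Morse lemma and the gradient flow [23, Lemma 2.2 and Theorem 3.1], $\mathcal L$ is diffeomorphic to $\mathcal S$. In particular, it is connected.

*Step 1: every $f_x$ is constant on $\mathcal L$.* Suppose that a smooth function attains its maximum over $\mathcal R$ at $K$, with gradient $\nu\ne0$ there. Invariance gives $\langle\nu,F_{x,D}(K)\rangle\le0$. This says that $\langle\nu,D\rangle\langle\nabla f_x(K),D\rangle\ge0$ for all $D$. Hence
$$
\nabla f_x(K)\ \text{is a multiple of}\ \nu\ \text{for every}\ x\in\mathcal X. \tag{11}
$$
By averaging, the same holds for $\nabla f(K)$.

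Apply this to the function $-|\cdot-K'|^2$. It shows that every exterior normal at a point $K\ne K^*$ is parallel to $\nabla f(K)$. For each skew-symmetric map $\Omega$ of $\mathbb R^d$, the field $\Omega\nabla f$ is therefore orthogonal to all exterior normals; at $K^*$ it vanishes. By Bony's theorem, its flow preserves $\mathcal R$. These fields span the tangent spaces of $\mathcal L$, so $\mathcal R\cap\mathcal L$ is open in $\mathcal L$. It is also closed and nonempty, so $\mathcal L\subset\mathcal R$.

Every point of $\mathcal L$ now maximizes $f$ over $\mathcal R$. By (11), $\nabla f_x$ is normal to $\mathcal L$ everywhere on $\mathcal L$, which proves the claim.

*Step 2: this is impossible.* The real matrix $A_*^\top$ has a two-dimensional invariant subspace. Hence $UA_*=\bar AU$ for some $U\in\mathbb R^{2\times n}$ of rank two and some $\bar A\in\mathbb R^{2\times2}$. Fix $u\in\mathbb R^m$ with $u^\top Wu=1$, and let $\bar B=UBu$. Consider the plane of gains
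$$
K(k)=K^*+ukU,\qquad k\in\mathbb R^{1\times2}.
$$
We have $U(A-BK(k))=(\bar A-\bar Bk)U$. For $K(k)\in\mathcal K_{st}$, identity (1) thus expresses $f_x(K(k))$ as the squared $H_2$ norm of
$$
k(\zeta I-\bar A+\bar Bk)^{-1}Ux=\frac{g_1\zeta+g_0}{\zeta^2+\chi_1\zeta+\chi_0}.
$$
The coefficients $\chi_0,\chi_1$ are affine in $k$ and independent of $x$. The adjugate is linear on $2\times2$ matrices, and $k\,{\rm adj}(\bar Bk)=0$. So $g_1=kUx$ and $g_0=-k\,{\rm adj}(\bar A)Ux$ are linear in $k$. The formula for a second-order $H_2$ norm gives
$$
f_x(K(k))=\frac{(1+\chi_0)(g_0^2+g_1^2)-2\chi_1g_0g_1}{(1-\chi_0)\big((1+\chi_0)^2-\chi_1^2\big)} .
$$
The denominator does not depend on $x$, and the numerator contains only terms of degree two and three in $k$.

Since $\mathcal X$ spans $\mathbb R^n$, we can choose $x\in\mathcal X$ with $Ux\ne0$. By Step 1, $f_x-\lambda f$ vanishes on $\mathcal L$ for some scalar $\lambda$. On a line $t\mapsto K(tk)$ with $k\ne0$, the numerator of $f_x-\lambda f$ has the form $t^2(\pi_2+\pi_3t)$. The line meets $\mathcal L$ at a positive and at a negative value of $t$, because $\mathcal G_h$ is compact. Hence $\pi_2=\pi_3=0$.

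It follows that $f_x(K(k))=\lambda f(K(k))$ for all small $k$. Comparing quadratic terms gives $U\Sigma_xU^\top=\lambda U\Sigma U^\top$. Applying $X\mapsto X-\bar AX\bar A^\top$ gives
$$
Uxx^\top U^\top=\lambda UU^\top .
$$
The left side has rank one, while the right side has rank zero or two. This is a contradiction. $\square$

**Lemma 6.** Let $n\ge2$ and $\epsilon_0=\min\{\lambda_{\min}(R)/a^2,\ell/10\}$. If $\epsilon_0\le\Delta_0\le\ell$, then every $\delta$-bounded perturbation satisfies
$$
\mathbb P(\tau_\ell\le C/\eta)\ge e^{-C/\eta}.
$$

*Proof:* Fix $\bar K$ in the compact set $\{\epsilon_0\le f\le\ell\}$, and let $\bar K(t)$, $0\le t\le\bar t$, be a trajectory given by Lemma 5. Stopping it early if necessary, we may assume that it stays in $\mathcal G_{2\ell}$ and ends outside $\mathcal G_\ell$.

Suppose that $|K_0-\bar K|<\gamma$, and that $(\xi_s,D_s)$ lies within $\gamma$ of $(x(\eta s),D(\eta s))$ for every $s<S:=\lfloor\bar t/\eta\rfloor$. The control takes finitely many values, all in the support of $(\xi,D)$. The second condition therefore has probability at least $\bar p^{\,S}$, where $\bar p>0$ depends only on the trajectory and on $\gamma$.

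The map $(K,x,D)\mapsto F_{x,D}(K)$ is Lipschitz on $\mathcal G_{2\ell}\times\mathcal X\times\mathcal S$. By (4), for $s<\min\{S,\tau_\ell\}$ the error $z_s=|K_s-\bar K(\eta s)|$ satisfies
$$
z_{s+1}\le(1+C\eta)z_s+C\eta(\gamma+\delta+\eta),
$$
with an extra term $C\eta$ at the finitely many steps that contain a switch. If $\tau_\ell>S$, then Gronwall's inequality gives $|K_S-\bar K(\bar t)|\le\bar C(\gamma+\delta+\eta)$, where $\bar C$ depends only on the trajectory. For small $\gamma$ and $c_0$, this contradicts $K_S\in\mathcal G_\ell$. Hence $\tau_\ell\le S$.

Finitely many of these balls of radius $\gamma$ cover $\{\epsilon_0\le f\le\ell\}$, which makes the constants uniform. $\square$

### B. Exit Time Analysis

The lemmas combine to give matching bounds on the exit time.

**Theorem 1.** Let $n\ge2$, let (3) hold, and let $\alpha$ be the exponent of Lemma 2. Consider (2) with $K_0\in\mathcal G_\ell$ and $0<\epsilon\le\ell$.

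i) For every $\delta$-bounded perturbation and every integer $T\ge1$,
$$
\mathbb P(\tau_\epsilon\le T)\le\Big(\frac{C_1\Delta_0}{\epsilon}\Big)^{\alpha/2}+T\Big(\frac{C_1\delta^2}{\epsilon}\Big)^{\alpha/2}, \tag{12}
$$
where $C_1\ge1$. In particular, $\mathbb E[\tau_\epsilon]\ge(c\sqrt\epsilon/\delta)^\alpha$ whenever $\Delta_0\le\epsilon/(4C_1)$.

ii) If $\delta^2\le\epsilon$, then every constant perturbation of norm $\delta$ satisfies
$$
\mathbb E[\tau_\epsilon]\le(C\sqrt\epsilon/\delta)^\alpha .
$$

*Proof:* For $b>0$, let $\sigma_b=\min\{s:y_s>b\}$. We reduce $c_0$ so that $2a\delta\le1/a$.

*Part i).* Let $b=c\sqrt\epsilon$, with $c$ so small that $b\le1/a$ and that $N(Z)\le b$ implies $K\in\mathcal G_\epsilon$. Then $\sigma_b\le\tau_\epsilon$. If $b\le a\delta$ or $y_0>b$, the right side of (12) exceeds one for large $C_1$. We may thus exclude both cases.

Set $V(y)=V_-(y)$ for $y>a\delta$, and $V(y)=0$ otherwise. If $a\delta<y_s\le b$, then (10) shows that $V$ does not increase in conditional mean. If $y_s\le a\delta$, then (8) and (9) give $V(y_{s+1})\le(2ea\delta)^\alpha$. Consequently,
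$$
\mathbb E\,V(y_{\min\{T,\sigma_b\}})\le(ey_0)^\alpha+T(2ea\delta)^\alpha .
$$
On $\{\sigma_b\le T\}$ we have $b<y_{\sigma_b}\le2b$, so $V(y_{\sigma_b})\ge(b/e)^\alpha$. Since $y_0\le C\sqrt{\Delta_0}$, Markov's inequality proves (12).

For the mean, let $p=(C_1\delta^2/\epsilon)^{\alpha/2}$ and $T=\lfloor1/(4p)\rfloor$. If $\Delta_0\le\epsilon/(4C_1)$, then $\mathbb P(\tau_\epsilon\ge T+1)\ge1/2$, and this also holds when $T=0$. Thus $\mathbb E[\tau_\epsilon]\ge1/(8p)$. The factor $8$ is absorbed into $c^\alpha$, since $\alpha\ge2$.

*Part ii).* We treat three ranges of $y_s$ in turn.

*Step 1: distances of order $\delta$.* While $y_s\le2a\delta$, Lemma 1 and $r^2\le\delta$ give $|G_s|\le C_3\delta$. The event $|\langle D_s,E\rangle|\le\delta/(2C_3)$ has probability at least $c$, because $d\ge2$. Since $G_s$ is parallel to $D_s$, on this event
$$
\langle Z_{s+1}-Z_s,E\rangle\ge\eta\delta^2/2 .
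$$
On the other hand, $|\langle Z,E\rangle|\le C\delta^2$ whenever $N(Z)\le2a\delta$. So $\lceil C/\eta\rceil$ consecutive such events force $y_s>2a\delta$. By repeated trials, the mean time needed to exceed $2a\delta$ is at most $e^{C/\eta}$, from any start. By Lemma 2, this is at most $C_4^\alpha$ for some $C_4\ge1$.

*Step 2: distances between $\delta$ and a constant.* We claim that, from any start,
$$
\mathbb E[\sigma_b]\le(Cb/\delta)^\alpha\qquad\text{for}\quad 2a\delta\le b\le1/a. \tag{13}
$$
We may assume $y_0\le b$. Define stopping times by $t_0=0$ and the following rule.

- If $y_{t_j}>b$, let $t_{j+1}=t_j$.
- If $a\delta<y_{t_j}\le b$, let $t_{j+1}=t_j+1$.
- If $y_{t_j}\le a\delta$, let $t_{j+1}$ be the first later time at which $y_s>2a\delta$.

Then $t_j$ increases to $\sigma_b$, and $y_{t_j}\le2b$ by (8).

Set $V_+(0)=0$. The function $V_+$ is increasing on $[0,\infty)$, and $V_+(2y)\ge2V_+(y)$. In the second case of the rule, (10) shows that $V_+$ gains at least $(\delta/e)^\alpha$ in conditional mean. In the third case, it gains at least
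$$
V_+(2a\delta)-V_+(a\delta)\ge V_+(a\delta)\ge(\delta/e)^\alpha,
$$
and Step 1 bounds the mean duration by $C_4^\alpha$. In all cases,
$$
\mathbb E\big[V_+(y_{t_{j+1}})-V_+(y_{t_j})\big]\ge\Big(\frac{\delta}{eC_4}\Big)^\alpha\mathbb E[t_{j+1}-t_j].
$$
Summing over $j$ and using $V_+(2b)\le(2eb)^\alpha$ proves (13).

Take $b=C_5\sqrt\epsilon$, with $C_5\ge2a$ so large that $N(Z)>b$ implies $K\notin\mathcal G_\epsilon$. Then $\tau_\epsilon\le\sigma_b$ and $b\ge2a\delta$. If $b\le1/a$, then (13) proves part ii).

*Step 3: distances of constant order.* In the remaining case $\epsilon\ge(aC_5)^{-2}$, so it suffices to prove $\mathbb E[\tau_\ell]\le(C/\delta)^\alpha$. Divide time into rounds. In each round, wait until $y_s>1/a$, and then run $\lceil C/\eta\rceil$ further steps.

By (13), each round has conditional mean length at most $(C/\delta)^\alpha$. At the end of the wait, $\Delta_s\ge\epsilon_0$. By Lemma 6, each round leaves $\mathcal G_\ell$ with conditional probability at least $e^{-C/\eta}$. The mean number of rounds is therefore at most $e^{C/\eta}$. Since $\alpha\ge c/\eta$, multiplying the two bounds gives the claim. $\square$

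**Remark 2.** For fixed $\eta$, a start near $K^*$, and a constant perturbation, Theorem 1 gives $\mathbb E[\tau_\ell]\asymp\delta^{-\alpha}$ as $\delta\to0$ with $r^2\le\delta$. In particular, $\tau_\ell$ is finite almost surely. No bound of the form $\limsup_s\Delta_s\le\gamma(\delta)$, with $\gamma(\delta)\to0$ as $\delta\to0$, can therefore hold almost surely. The perturbation needs no knowledge of the plant or of the samples, and its direction is arbitrary.

We next return to the setting of [1], in which the initial gain is arbitrary.

**Theorem 2.** Let $n\ge2$, $K_0\in\mathcal K_{st}\setminus\{K^*\}$ and $\ell=10\Delta_0$. Let (3) hold, and let $0<\epsilon\le\ell$. For a sufficiently large constant $C_0$, put $T_0=\lceil C_0\eta^{-1}\log(e\ell/\epsilon)\rceil$. For an integer $T\ge2T_0$, define the event
$$
\mathcal E_T=\{\tau_\ell>T,\ \text{and}\ \Delta_s\le\epsilon\ \text{for all}\ T_0\le s\le T\}.
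$$

i) For every $\delta$-bounded perturbation, including $E_s=0$,
$$
e^{-C/\eta}\le1-\mathbb P(\mathcal E_T)\le e^{-c/\eta}+T(C\delta/\sqrt\epsilon)^{\alpha}.
$$

ii) If $r^2\le\sqrt\epsilon$, then every constant perturbation of norm $\delta$ satisfies
$$
\mathbb P(\mathcal E_T)\le T^{-1}(C\sqrt\epsilon/\delta)^{\alpha}.
$$

*Proof:* The lower bound in i) is Lemma 6. For the upper bound, we may assume that $\delta/\sqrt\epsilon$ is below any prescribed constant, since otherwise the bound is trivial for large $C$.

Let $\epsilon_1=\epsilon/(eC_1)$, and let $\sigma$ be the first time at which $\Delta_s\notin(\epsilon_1,\ell]$. For $s<\sigma$, the ratio $\delta/|Z_s|$ is as small as we wish, and Lemma 1 gives
$$
\Delta_{s+1}-\Delta_s=\eta\langle\nabla f(K_s),F_{\xi_s,D_s}(K_s)\rangle+O\big(\eta\delta|Z_s|+\eta^2|Z_s|^2\big).
$$
The first term has conditional mean $-\eta|\nabla f(K_s)|^2\le-c\eta\Delta_s$. So (5) applies conditionally to $Y=\Delta_{s+1}/\Delta_s-1$. For some $q=\Theta(1/\eta)$, it yields
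$$
\mathbb E[\Delta_{s+1}^q\mid\mathcal F_s]\le(1-c)\Delta_s^q\qquad\text{on}\ \{s<\sigma\}.
$$
Optional stopping and Markov's inequality give, for large $C_0$,
$$
\mathbb P(\sigma<\infty,\ \Delta_\sigma>\ell)\le10^{-q},\qquad \mathbb P(\sigma>T_0)\le(1-c)^{T_0}(\ell/\epsilon_1)^q\le e^{-q}.
$$
Outside these two events, $\sigma\le T_0$ and $\Delta_\sigma\le\epsilon_1$. Applying (12) from time $\sigma$ bounds the remaining failure probability by $e^{-\alpha/2}+T(C_1\delta^2/\epsilon)^{\alpha/2}$. The three exponential terms sum to at most $e^{-c/\eta}$ for small $c_0$. This proves i).

For ii), suppose first that $\delta\ge C_6\sqrt\epsilon$, where $C_6\ge1$ is large. On $\mathcal G_\epsilon$, Lemma 1 then gives $|G_s|\le\delta/2$ and $|Z_s|\le\delta/5$. So $\langle Z_s,E\rangle/\delta$ grows by at least $\eta\delta/2$ per step, and the iterates cannot stay in $\mathcal G_\epsilon$ for $\lceil1/\eta\rceil$ steps. Hence $\mathbb P(\mathcal E_T)=0$.

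Otherwise, let $\epsilon'=\max\{\epsilon,\delta^2\}$. Then $\epsilon'\le C_6^2\epsilon$, and $\epsilon'\le\ell$ for small $c_0$. Apply Theorem 1 ii) at level $\epsilon'$ from time $T_0$. Markov's inequality and $T-T_0\ge T/2$ give the result. $\square$

**Corollary 1.** In the setting of Theorem 2, let $r^2\le\sqrt\epsilon$.

i) If $\delta\le c\sqrt\epsilon\,T^{-1/\alpha}$, then $\mathbb P(\mathcal E_T)\ge3/4$ for every $\delta$-bounded perturbation.

ii) If $\delta\ge C\sqrt\epsilon\,T^{-1/\alpha}$, then $\mathbb P(\mathcal E_T)\le1/4$ for every constant perturbation of norm $\delta$.

*Proof:* Substitute the bounds on $\delta$ into Theorem 2, and use $\alpha\ge2$ and $\eta\le c_0$. $\square$

**Remark 3.** We have $T^{-1/\alpha}=e^{-\Theta(\eta\log T)}$. The order $\sqrt\epsilon$ obtained in [1] is therefore optimal for (2), and it remains admissible exactly as long as $\log T=O(1/\eta)$. With the stepsize $\eta\asymp\epsilon$ of [1], the guarantee extends to $e^{\Theta(1/\epsilon)}$ iterations, and the failure probability drops from $1/4$ to $e^{-\Theta(1/\epsilon)}$. For the event $\mathcal E_T$, neither order can be improved.

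### C. Removing One Source of Randomness

Consider two variants of the estimator in (2). The first uses expected costs:
$$
G_s=\frac d{2r}\big[\mathcal J(K_s+rD_s)-\mathcal J(K_s-rD_s)\big]D_s. \tag{14}
$$
The second uses one sampled state and a fixed orthonormal basis $D^1,\dots,D^d$:
$$
G_s=\frac1{2r}\sum_{i=1}^d\big[\mathcal J(K_s+rD^i;\xi_s)-\mathcal J(K_s-rD^i;\xi_s)\big]D^i. \tag{15}
$$

**Theorem 3.** Let (3) hold. Consider the update in (2) with the estimator (14) or (15), or with the original estimator when $n=1$. If $0<\epsilon\le\ell$, $\Delta_0\le c\epsilon$ and $\delta\le c\sqrt\epsilon$, then for every $\delta$-bounded perturbation and every integer $T\ge1$,
$$
\mathbb P(\tau_\epsilon\le T)\le(T+1)\exp\Big(-\frac{c\sqrt\epsilon}{\eta\delta}\Big).
$$

*Proof:* Let $K^+$ denote the update of $K$ with $E_s=0$ and with exact derivatives in place of finite differences. The true update differs from it by $O(\eta\delta)$. In each case we exhibit a function $w(K)\asymp|Z|$, Lipschitz in a fixed neighborhood of $K^*$, such that $w_s=w(K_s)$ satisfies
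$$
w_{s+1}\le(1-c\eta1_{\mathcal A_s})w_s+C\eta\delta \tag{16}
$$
in that neighborhood. Here $\mathcal A_s$ is an event with conditional probability at least a constant $p>0$.

For (14), and for $n=1$, take $w=\sqrt f$. In these cases $K^+=K-\eta d\lambda\langle\nabla f(K),D\rangle D$, with $\lambda=1$ and $\lambda=\xi^2$, respectively. Smoothness gives
$$
f(K^+)\le f(K)-\tfrac12\eta d\lambda\langle\nabla f(K),D\rangle^2 .
$$
With probability at least $p$, we have $\lambda\langle\nabla f(K),D\rangle^2\ge cf(K)$. This proves (16).

For (15), take $w=|Z|$, and note that $K^+=K-\eta\nabla f_\xi(K)$. By (1), $f_x(K)$ is the squared $\ell^2$ norm of the sequence $o_t=W^{1/2}Z(A-BK)^tx$. Variation of constants gives $(I+\mathcal T)o=o^0$, where
$$
o^0_t=W^{1/2}ZA_*^tx,\qquad(\mathcal To)_t=\sum_{j<t}W^{1/2}ZA_*^{t-1-j}BW^{-1/2}o_j .
$$
Both $o^0$ and $\mathcal T$ are linear in $Z$, and $\|\mathcal T\|\le C|Z|\le1/3$ near $K^*$. The derivative $o'$ in the direction $Z$ thus satisfies $(I+\mathcal T)o'=o^0-\mathcal To=o$. Hence
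$$
\langle\nabla f_x(K),Z\rangle=2\langle o,(I+\mathcal T)^{-1}o\rangle\ge f_x(K).
$$
Also $|\nabla f_x|^2\le Cf_x$, since $f_x$ is nonnegative and has a bounded Hessian. Together these give
$$
|K^+-K^*|^2\le|Z|^2-\eta f_\xi(K).
$$
The variable $f_\xi(K)$ lies in $[0,C|Z|^2]$ and has mean at least $c|Z|^2$. It is therefore at least $c|Z|^2/2$ with probability at least $p$. This proves (16) again.

Let $X_s=\exp(\beta w_s/(\eta\delta))$. With $c,C$ as in (16), choose $\beta>0$ so that $e^{\beta C}(1-p/2)\le1$, and then $a'$ so that $e^{-\beta ca'}\le1/2$. If $w_s\ge a'\delta$, then (16) gives $\mathbb E[X_{s+1}\mid\mathcal F_s]\le X_s$. Otherwise, $X_{s+1}\le e^{C_7/\eta}$.

Let $b=c_3\sqrt\epsilon$, with $c_3$ so small that $\{w\le b\}$ lies in $\mathcal G_\epsilon$ and in the neighborhood above. Stopping when $w_s>b$, we obtain
$$
\mathbb P(\tau_\epsilon\le T)\le\big(e^{\beta w_0/(\eta\delta)}+Te^{C_7/\eta}\big)e^{-\beta b/(\eta\delta)}.
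$$
The hypotheses on $\Delta_0$ and $\delta$ ensure that $w_0\le b/2$ and $C_7\delta\le\beta b/2$. The bound follows. $\square$

**Remark 4.** Table I collects the results. The estimator (15) uses $d$ times as many evaluations per iteration as (2). This fixed factor turns a polynomial exit time into an exponential one. Theorem 3 also shows that the hypothesis $n\ge2$ in Theorem 1 is necessary.

**Table I.** Robustness over long horizons, under the hypotheses of the cited results.

| Estimator | Worst-case mean exit time from near $K^*$ | Admissible $\delta$ for $T$ iterations |
|---|---|---|
| (2) with $n\ge2$ (Theorem 1, Corollary 1) | $(\Theta(\sqrt\epsilon/\delta))^{\alpha}$, $\alpha=\Theta(1/\eta)$ | $\Theta(\sqrt\epsilon\,T^{-1/\alpha})$ |
| (14), (15), or (2) with $n=1$ (Theorem 3) | at least $\exp(c\sqrt\epsilon/(\eta\delta))$ | at least $c\sqrt\epsilon/(1+\eta\log T)$ |

## IV. ILLUSTRATIVE EXAMPLE

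This section shows the mechanism by an exact computation. Let
$$
A=\begin{bmatrix}0&0\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad Q=I_2,\qquad R=1,
$$
and let $\mathcal D$ be uniform on the four points $(\pm\sqrt2,0)$ and $(0,\pm\sqrt2)$. Then $K^*=0$ and $W=2$. To second order, the sampled gaps at $Z=(v_1,v_2)$ are $4v_1^2$ and $4v_2^2$. A direct computation gives
$$
\mathbb E|Mv|^2=(1-8\eta+64\eta^2)|v|^2,
$$
so the linearized method contracts in mean square for every $\eta<1/8$.

Now use the state $(\sqrt2,0)$ with the direction $(1,-2)/\sqrt5$, and then the state $(0,\sqrt2)$ with the direction $(-2,1)/\sqrt5$. With $t=16\eta/5$, the two steps are
$$
M'=\begin{bmatrix}1-t&0\\2t&1\end{bmatrix},\qquad M''=\begin{bmatrix}1&2t\\0&1-t\end{bmatrix}.
$$
Each step multiplies its own sampled gap by $(1-t)^2<1$. Nevertheless,
$$
M''M'\begin{bmatrix}1\\1\end{bmatrix}=\begin{bmatrix}1+t+4t^2\\1+t-2t^2\end{bmatrix}.
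$$
For every $\eta<1/8$, both entries exceed one and $M''M'$ is nonnegative. Its spectral radius therefore exceeds one, by a margin of order $\eta$.

Alternating the two steps enlarges an error of order $\delta$ to order $\sqrt\epsilon$ in $O(\eta^{-1}\log(\sqrt\epsilon/\delta))$ iterations. Samples close to this pattern occur with probability polynomial in $\delta/\sqrt\epsilon$. The perturbation only has to prevent the error from converging to zero, and the sampling then amplifies it.

## V. CONCLUSION

We determined how long the perturbed two-point method for LQR remains accurate, for small constant stepsizes, small perturbations and $r^2\le\delta$. With at least two states, its worst-case mean exit time is a power of $\sqrt\epsilon/\delta$ with exponent $\alpha=\Theta(1/\eta)$. The guarantee of [1] extends to $T$ iterations at the price of a factor $T^{-1/\alpha}$ in the perturbation bound, and this price is necessary. Removing either source of randomness gives an exponential exit time. Our negative results concern the method (2) and its exit from sublevel sets. They do not assert loss of closed-loop stability, and they do not cover the one-point estimator or decreasing stepsizes.
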